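# Strongly regular equilibria without exact finite multiplier rules, with applications to semidefinite EPECs

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C33, 49J53, 90C22, 14P10.

*Key words and phrases.* EPEC, strong regularity, regular normal cone, strong stationarity, spectrahedral shadow.

**Abstract.** We ask whether the regular normal cone to the solution graph of a strongly regular generalized equation can be described by finitely many multipliers subject to linear equations and linear matrix inequalities. The equations are posed over a closed convex cone and considered at its vertex, with vanishing operator value. For the semidefinite cone of order $n\ge9$, no such description exists if the range of the parameter Jacobian is a generic hyperplane. For every nonpolyhedral semialgebraic cone $K$, there is an equation over $K^{49}$ with three parameters that has no such description. Both the corank one and the number three are the smallest possible.

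## 1 Introduction

This paper concerns the limits of multiplier-based stationarity conditions for equilibrium constraints. Its first part shows that polyhedrality cannot be dropped from the known theory. Its second part shows that, over the semidefinite cone, one missing parameter direction can exclude every exact condition of the usual kind.

Consider an equilibrium problem with equilibrium constraints (EPEC) in which leader $i$ solves

$$\min_{x_i,w}\{f_i(x_{-i},x_i,w)\mid 0\in F(x_{-i},x_i,w)+N_\Gamma(w)\}\qquad(i=1,\dots,q).\tag{1}$$

With the strategies $x_{-i}$ of the other leaders fixed, each leader faces a generalized equation

$$0\in\Theta(x,w)+N_\Gamma(w)\tag{2}$$

with solution map $S$. The sharpest first-order necessary condition, B-stationarity, requires the negative gradient of the objective to lie in the regular normal cone $\widehat N:=\widehat N_{\operatorname{gph}S}(\bar x,\bar w)$. For polyhedral $\Gamma$, and assuming only strong regularity, Henrion, Outrata and Surowiec [11, Prop. 3.1] proposed the formula

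$$\widehat N=\{(-D^Tv^*,\,u^*-M^Tv^*)\mid u^*\in K^\circ,\ v^*\in K\}.\tag{3}$$

Here $D=\nabla_x\Theta(\bar x,\bar w)$, $M=\nabla_w\Theta(\bar x,\bar w)$, and $K$ is the critical cone.

In general the right-hand side is only an inner approximation, as the same authors record in [12]. It is exact when $D$ is surjective. Weaker sufficient conditions and further estimates are given in [9] and [1]. For polyhedral $\Gamma$, a lack of surjectivity can always be compensated by using one multiplier for each branch [14]. Stationarity conditions for semidefinite complementarity constraints are developed in [6] and [24]. To our knowledge, the negative results in this literature show that particular conditions fail. They leave open whether some larger system of multipliers repairs (3) under strong regularity alone.

We rule out such a repair. A *finite multiplier rule* may use any finite number of multipliers, linear equations, linear matrix inequalities and case distinctions. It is *exact* if it characterizes B-stationarity. For strongly regular equations over a closed convex cone $\Gamma$, at points with $\bar w=0$ and $\Theta(\bar x,0)=0$, we prove the following.

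1. Let $\Gamma=\mathbb S^n_+$ with $n\ge9$. Whatever $M$ is, no exact rule exists if the range of $D$ is a generic hyperplane (Theorem 6.1). The genericity assumption is an explicit rank condition.
2. A closed convex semialgebraic cone $K$ admits exact rules for all equations over its powers if and only if it is polyhedral. Three parameters suffice for a counterexample (Theorem 3.1).
3. For $\Gamma=\mathbb S^n_+$ with $n\ge99$, the rank of $D$ guarantees an exact rule if and only if it is at most two or $D$ is surjective (Corollary 6.3).

The proofs rest on Scheiderer's discovery [20] of convex semialgebraic sets without semidefinite representation, which we use in the form given by Fawzi [7]. Later examples include copositive cones [3], [16]. Closest to the cones arising here is the convex hull of pairs of orthogonal rank-one projectors. Gilman, Burer and Balzano [10] showed that one natural relaxation of such hulls is not exact. We obtain that no semidefinite relaxation is exact for $n\ge7$.

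Section 2 collects the tools, and Section 3 treats general cones. Section 4 sets up the semidefinite model, whose structure is analyzed in Section 5. Section 6 draws the consequences for stationarity conditions and ends with a two-leader example.

## 2 Concepts and tools from Variational Analysis and Convex Geometry

All spaces are Euclidean. We write $\mathbb S^n$ for the real symmetric matrices with the trace inner product, and $\mathbb S^n_+$ for the positive semidefinite ones. The convex cone generated by a set $C$ is $\operatorname{cone}C$, and its negative polar cone is $C^\circ$. The regular normal cone is the polar of the contingent cone. Limits of sets are taken in the sense of Painlevé and Kuratowski [18]. If a linear function is positive on the nonzero points of a closed cone, then that cone has a compact base, so its convex hull is closed.

Throughout the paper we impose the following assumption.

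**(H)** The set $\Gamma$ is a closed convex cone, $\Theta$ is continuously differentiable, $\bar w=0$, $\Theta(\bar x,0)=0$, and (2) is strongly regular at $(\bar x,0)$.

The critical cone is then $\Gamma$ itself. Strong regularity [17] means that

$$\Sigma(b):=\{v\mid b\in Mv+N_\Gamma(v)\}$$

has a single-valued Lipschitz localization around $(0,0)$. Since $\Sigma$ is positively homogeneous, it is then single-valued and Lipschitz on the whole space. We call the codimension of $\operatorname{im}D$ the *defect*.

A *(spectrahedral) shadow of size $\ell$* is a set $\pi(\mathbb S^\ell_+\cap\mathcal L)$, where $\pi$ is an affine map and $\mathcal L$ is an affine subspace. Shadows are exactly the projections of solution sets of finite systems of linear equations and linear matrix inequalities. Affine images and affine sections do not increase the size. Finite intersections and polar cones of shadows are shadows [15, Ch. 3].

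We need two deeper results.

**Theorem 2.1** (Scheiderer [19]). *The closed convex hull of a semialgebraic set of dimension at most one is a shadow.*

**Theorem 2.2** (Fawzi [7, Thm. 3], following [20]). *Let $\mathcal E\subset\mathbb N^2$ be finite and downward closed, and put $m_{\mathcal E}(y)=(y^\alpha)_{\alpha\in\mathcal E}$. If some polynomial with exponents in $\mathcal E$ is nonnegative on $\mathbb R^2$ but is not a sum of squares, then $\operatorname{cl}\operatorname{conv}m_{\mathcal E}(\mathbb R^2)$ is not a shadow.*

In this situation the cone $\mathcal M_{\mathcal E}:=\operatorname{cl}\operatorname{cone}m_{\mathcal E}(\mathbb R^2)$ is not a shadow either, because the set in the theorem is its section with constant coordinate one. The polynomial we use is that of Choi and Lam [5],

$$s^4+s^2t^4+t^2-3s^2t^2.\tag{4}$$

The next lemma allows us to reach $\mathcal M_{\mathcal E}$ by passing to limits. It is a version for cones of the lower semicontinuity of positive semidefinite rank [8]. The normalization in its proof is related to the rescaling in [4].

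**Lemma 2.1.** *Let $C_k\ne\{0\}$ be convex cones contained in one pointed closed convex cone. If all $C_k$ are shadows of size at most $\ell$, then a subsequence converges to a closed convex cone that is a shadow.*

*Proof.* Choose a linear function $e$ that is positive on the nonzero points of the enclosing cone. The sets $B_k=\operatorname{cl}(C_k\cap\{e=1\})$ are nonempty, compact and uniformly bounded. We claim that each has the form

$$\Big\{c_0+\sum_i\lambda_ic_i\ \Big|\ I+\sum_i\lambda_iE_i\succeq0\Big\},\tag{5}$$

with orthonormal traceless matrices $E_i$ of order at most $\ell$.

This is clear for a singleton. Otherwise, write $B_k=\operatorname{cl}\pi(\mathbb S^j_+\cap\mathcal L)$ with $j$ minimal. Then $\mathcal L$ contains a positive definite matrix, since a common kernel of the feasible matrices would allow us to lower $j$.

Suppose that $\mathbb S^j_+\cap\mathcal L$ is unbounded. Then some nonzero $R\succeq0$ is parallel to $\mathcal L$, and $\pi$ is constant along $R$. If $R\succ0$, then $\pi(\mathcal L)\subset B_k$, which makes $B_k$ a singleton. So $R$ is singular. Let $\kappa(Z)$ be the compression of $Z$ to $\ker R$. If $Z\in\mathcal L$ and $\kappa(Z)\succ0$, then $Z+\tau R\succ0$ for large $\tau$, and hence $\pi(Z)\in B_k$. Since $\mathcal L$ contains a positive definite matrix, it follows that

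$$B_k=\operatorname{cl}\pi\{Z\in\mathcal L\mid\kappa(Z)\succeq0\}.$$

Boundedness forces $\pi$ to be constant on the fibers of $\kappa|_{\mathcal L}$. This gives a representation of smaller order, a contradiction.

Thus $\mathbb S^j_+\cap\mathcal L$ is compact. After a congruence, the determinant attains its maximum over this set at $I$. All directions of $\mathcal L$ are then traceless, which proves (5).

The feasible vectors $\lambda$ in (5) include the unit ball and satisfy $\|\lambda\|\le\ell$. In particular, the $c_i$ are bounded independently of $k$. Along a subsequence, all dimensions are constant and all data converge. Let $B_\infty$ be the set (5) with the limiting data. Cluster points of feasible vectors are feasible for the limit. Conversely, if $\lambda$ is feasible for the limit and $0<\theta<1$, then $\theta\lambda$ is feasible for large $k$. Hence $B_k\to B_\infty$, and $C_k$ converges to

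$$\mathbb R_+B_\infty=\Big\{\lambda_0c_0+\sum_i\lambda_ic_i\ \Big|\ \lambda_0I+\sum_i\lambda_iE_i\succeq0\Big\}.\qquad\square$$

## 3 Exact Multiplier Rules and Polyhedrality

A *finite multiplier rule* for (2) at $(\bar x,0)$ is a finite list of systems. Each consists of finitely many linear equations and linear matrix inequalities in the objective gradient $g$ and in a finite-dimensional multiplier. The coefficients may depend in any way on (2) and on the reference point, but not on the objective. The rule *accepts* $g$ if one of its systems is solvable. It is *exact* if the accepted set is $-\widehat N$.

When $\Gamma$ is a shadow, this definition covers (3) and all its variants with several multipliers. It does not cover general nonconvex conditions on the multipliers, such as those involving unknown eigenvectors.

Put

$$\Phi(h,v):=(v,Dh+Mv),\qquad \Omega:=\{(X,Y)\in\Gamma\times(-\Gamma^\circ)\mid\langle X,Y\rangle=0\},$$

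and let $T$ be the contingent cone to $\operatorname{gph}S$ at $(\bar x,0)$.

**Proposition 3.1.** *Under (H),*

$$T=\{(h,v)\mid v=\Sigma(-Dh)\}=\Phi^{-1}(\Omega).$$

*Moreover, an exact rule exists if and only if $\widehat N$ is a shadow, and this holds if and only if $\operatorname{cl}\operatorname{conv}T$ is a shadow.*

*Proof.* By [17, Thm. 2.1], $S$ has a single-valued Lipschitz localization $\sigma$. For $w=\sigma(\bar x+h)$ we have $w=O(\|h\|)$, and therefore

$$w=\Sigma\big(Mw-\Theta(\bar x+h,w)\big)=\Sigma(-Dh)+o(\|h\|).$$

This gives the first formula. The second holds because $v=\Sigma(b)$ is equivalent to $(v,Mv-b)\in\Omega$.

The cones $\widehat N$ and $\operatorname{cl}\operatorname{conv}T$ are polar to each other, so both or neither are shadows. A representation of $\widehat N$ as a shadow gives an exact rule. Conversely, an exact rule expresses $\widehat N$ as a finite union of shadows. Its polar is then a finite intersection of shadows, hence a shadow. $\square$

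The positive cases follow from known facts.

**Proposition 3.2.** *Under (H), an exact rule exists in each of the following cases:*

1. *$\Gamma$ is polyhedral.*
2. *$\Gamma$ is a shadow and $D$ is surjective.*
3. *$\Gamma$ is semialgebraic and $\operatorname{rank}D\le2$.*

*Proof.* In case 1, $T$ is a finite union of polyhedral cones, so its polar is polyhedral.

In case 2, $\Phi$ is surjective, so $T^\circ=\Phi^T(\Omega^\circ)$. Since $\operatorname{conv}\Omega=\Gamma\times(-\Gamma^\circ)$, this is (3).

In case 3, the convex hull of $T$ is the sum of $\ker D\times\{0\}$ and the cone generated by

$$\{(h,\Sigma(-Dh))\mid h\perp\ker D,\ \|h\|=1\}.$$

This set is semialgebraic of dimension at most one. By Theorem 2.1, its polar cone is a shadow, and hence so is $T^\circ$. $\square$

**Remark 3.1.** One multiplier need not suffice in case 1. Take $\Gamma=\mathbb R^2_+$ and $\Theta(x,w)=w-(x,-x)$ with $x\in\mathbb R$. On the graph of $S$ we have $x=w_1-w_2$, so $(-1,1,-1)\in\widehat N$. Yet every vector on the right of (3) has a nonpositive second entry. The proof of [11, Prop. 3.1] interchanges a linear image with an intersection, which is justified when $D$ is surjective.

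We now show that case 3 does not extend to rank three for the powers of any nonpolyhedral cone.

**Theorem 3.1.** *For a closed convex semialgebraic cone $K\subset E$, the following statements are equivalent:*

1. *$K$ is polyhedral.*
2. *Every equation satisfying (H) with $\Gamma=K^m$, for any $m$, has an exact rule.*
3. *For every injective linear map $L:\mathbb R^3\to E^{49}$, the equation $0\in w-Lx+N_{K^{49}}(w)$ has an exact rule at the origin.*

*Proof.* Statement 1 implies statement 2 by Proposition 3.2. The equations in statement 3 satisfy (H), since their map $\Sigma$ is the metric projection. Thus statement 2 implies statement 3. Now let $K$ be nonpolyhedral, with metric projection $\Pi$. We construct a map $L$ that violates statement 3.

*Step 1: approximating monomials.* The map $\Pi$ is semialgebraic. It is therefore analytic on each of finitely many connected open sets whose union is dense [2]. If it were linear on each of them, it would be a continuous selection of finitely many linear maps. Such a map is linear on the pieces of a finite polyhedral subdivision [21, Sect. 2.2]. The convex cone $K=\Pi(E)$ would then be finitely generated.

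So some component $\psi$ of $\Pi$ is analytic and nonlinear on a connected open set $U$. It satisfies Euler's identity $\langle\nabla\psi(a),a\rangle=\psi(a)$, and so it is not a polynomial on $U$. Consequently, none of the analytic functions $(a,d)\mapsto\nabla^k\psi(a)(d,\dots,d)$ vanishes identically on $U\times E$. Choose $(a,d)$ such that $\varphi(\tau):=\psi(a+\tau d)$ satisfies

$$\varphi^{(k)}(0)\ne0\qquad(k=0,\dots,8).$$

The $k$th powers of linear forms span all forms of degree $k$. Hence the Taylor polynomials of order eight of the functions $y\mapsto\varphi(\langle\theta,y\rangle)$, $\theta\in\mathbb R^2$, span the 45-dimensional space of polynomials of degree at most eight in $y\in\mathbb R^2$. Choose $\theta_1,\dots,\theta_{45}$ giving a basis. There are linear combinations $g_\alpha$ and $g_*$ of the functions $\varphi(\langle\theta_i,y\rangle)$ such that

$$g_\alpha(y)=y^\alpha+O(\|y\|^9)\quad(|\alpha|\le6),\qquad g_*(y)=\|y\|^8+O(\|y\|^9).$$

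Let $\mathcal E=\{\alpha\mid|\alpha|\le6\}$. The cone $\mathcal M_{\mathcal E}$ is pointed, because $\|m_{\mathcal E}(y)\|$ is bounded by a constant multiple of $(1+\|y\|^2)^3$. It has an interior point $\nu$, because the monomials are linearly independent. For $0<\varepsilon\le1$ put

$$\gamma_\varepsilon(y):=\big(\varepsilon^{-|\alpha|}g_\alpha(y)\big)_{\alpha\in\mathcal E}+\varepsilon^{-6}g_*(y)\,\nu .$$

Then

$$\gamma_\varepsilon(y)=m_{\mathcal E}(y/\varepsilon)+\varepsilon^{-6}\|y\|^8\big(\nu+O(\|y\|)\big),$$

with an error term that is uniform in $\varepsilon$. We can therefore fix $\delta>0$, independent of $\varepsilon$, such that

$$\gamma_\varepsilon([-\delta,\delta]^2)\subset\mathcal M_{\mathcal E},\qquad \lim_{\varepsilon\to0}\gamma_\varepsilon(\varepsilon y)=m_{\mathcal E}(y)\quad(y\in\mathbb R^2).\tag{6}$$

*Step 2: the equation.* Since $K$ is not a subspace, there is $d'\in K$ with $-d'\notin K$. For $x=(x_0,y)\in\mathbb R\times\mathbb R^2$, let $\tau_1,\dots,\tau_4$ be the linear forms $\delta x_0\pm y_1$ and $\delta x_0\pm y_2$. Define $Lx$ by the blocks

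$$x_0a+\langle\theta_i,y\rangle d\quad(i=1,\dots,45),\qquad \tau_j(x)d'\quad(j=1,\dots,4).$$

The map $L$ is injective. The solution $S(x)$ is obtained by applying $\Pi$ to each block, and $T=\operatorname{gph}S$. We have

$$\Pi(\tau d')-\tau d'=\max\{0,-\tau\}\,\big(\Pi(-d')+d'\big),\qquad \Pi(-d')+d'\ne0 .$$

Thus $\max\{0,-\tau_j(x)\}$ and $|\tau_j(x)|$ are linear functions of $(x,S(x))$. The function $\sum_j|\tau_j|$ is positive on $T\setminus\{0\}$, so $\operatorname{conv}T$ is closed. The function $\sum_j\max\{0,-\tau_j\}$ is nonnegative on $T$, and its zero set in $\operatorname{conv}T$ is

$$C=\operatorname{cone}\{((1,y),S(1,y))\mid y\in[-\delta,\delta]^2\}.$$

*Step 3: the contradiction.* If an exact rule exists, then $C$ is a shadow. The cones generated by $\gamma_\varepsilon([-\delta,\delta]^2)$ are linear images of $C$, so they are shadows of bounded size. By (6) they lie in $\mathcal M_{\mathcal E}$ and converge to it. Lemma 2.1 makes $\mathcal M_{\mathcal E}$ a shadow. This contradicts Theorem 2.2, applied with the polynomial (4). $\square$

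## 4 A Model of Semidefinite Equilibria with Defect One

The equations in Theorem 3.1 have very few parameters. We now turn to the opposite situation, where surjectivity fails by a single dimension.

Assume (H) with $\Gamma=\mathbb S^n_+$, so that

$$\Omega=\{(X,Y)\in\mathbb S^n_+\times\mathbb S^n_+\mid XY=0\}.$$

The cone $\Phi(T)=\Omega\cap\operatorname{im}\Phi$ is closed, and $\operatorname{tr}X+\operatorname{tr}Y$ is positive on its nonzero points. Its convex hull is therefore closed and equals $\Phi(\operatorname{cl}\operatorname{conv}T)$. For any defect, Proposition 3.1 gives

$$\text{an exact rule exists}\ \Longrightarrow\ \operatorname{conv}(\Omega\cap\operatorname{im}\Phi)\text{ is a shadow}.\tag{7}$$

If $D$ is injective, then so is $\Phi$, and the converse holds as well.

Now let the defect be one. Choose $B\ne0$ and define $A$ by

$$(\operatorname{im}D)^\perp=\mathbb RB,\qquad A:=M^TB.\tag{8}$$

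Here $M^T$ is the adjoint of the operator $M:\mathbb S^n\to\mathbb S^n$. A pair $(X,Y)$ belongs to $\operatorname{im}\Phi$ if and only if $Y-MX\in\operatorname{im}D$. The cone in (7) thus becomes

$$C(A,B):=\operatorname{conv}\{(X,Y)\in\Omega\mid\langle A,X\rangle=\langle B,Y\rangle\}.$$

We use this notation for arbitrary $A,B\in\mathbb S^n$. Note that $C(-A,-B)=C(A,B)$, and that $C(B,A)$ is obtained by exchanging $X$ and $Y$.

## 5 Structural Properties

Our aim is to pass from $C(A,B)$ to a cone $\mathcal M_{\mathcal E}$ by sections, linear images and limits. We first describe the generators of $C(A,B)$, using the rotation argument of Sturm and Zhang [22].

**Lemma 5.1.** *The cone $C(A,B)$ is generated by the pairs $(uu^T,vv^T)$ with $u^Tv=0$ and $u^TAu=v^TBv$.*

*Proof.* These pairs belong to $C(A,B)$. Conversely, let $(X,Y)\in\Omega$ satisfy $\langle A,X\rangle=\langle B,Y\rangle$. Write $X=\sum u_iu_i^T$ and $Y=\sum v_jv_j^T$. Then $u_i^Tv_j=0$ for all $i,j$.

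The nonnegative weights on these summands that preserve the linear equation form a cone, which is generated by weights with at most two nonzero entries. By symmetry, it remains to treat a pair $(uu^T+u'u'^T,0)$ with $u^TAu+u'^TAu'=0$.

Replace $u$ and $u'$ by $u\cos\theta+u'\sin\theta$ and $-u\sin\theta+u'\cos\theta$. This preserves $uu^T+u'u'^T$, and at $\theta=\pi/2$ it exchanges the two values of the quadratic form. For some $\theta$, both values therefore vanish. $\square$

The central construction is a surface on which a nonnegative quadratic form vanishes. Write

$$z=(\xi,\zeta,\omega)\in\mathbb R^3\times\mathbb R^3\times\mathbb R,\qquad\eta\in\mathbb R^3,$$

with the coordinates of $\mathbb R^3$ numbered $0,1,2$. Consider the equations

$$\langle\xi,\eta\rangle=0,\qquad\|\zeta\|^2+\omega^2=\eta_0^2\tag{9}$$

and the form

$$Q(z,\eta):=\eta_1^2+\eta_2^2+\|\zeta\|^2-2\langle\zeta,\xi\rangle-2\omega\xi_0+2(\xi_1^2+\xi_2^2).$$

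It contains no products of $z$ with $\eta$, so it is a linear function of $(zz^T,\eta\eta^T)$.

For $y\in\mathbb R^2$ and $\rho=\|y\|^2$, put

$$z(y):=\big((\rho+1)(\rho,y_1,y_2),\ (\rho,y_1,y_2),\ \rho+1\big),$$

$$\eta(y):=\sqrt{(\rho+1)(2\rho+1)}\ (1,-y_1,-y_2),$$

and let

$$\mathcal Z:=\operatorname{cone}\{z(y)z(y)^T\mid y\in\mathbb R^2\}\subset\mathbb S^7_+ .$$

**Lemma 5.2.** *The points $(z(y),\eta(y))$ satisfy (9) and $Q=0$. Every solution of (9) satisfies $Q\ge0$, and equality implies $zz^T\in\operatorname{cl}\mathcal Z$.*

*Proof.* At $(z(y),\eta(y))$, the equations (9) reduce to $\rho=\|y\|^2$ and $\rho^2+\rho+(\rho+1)^2=(\rho+1)(2\rho+1)$. Moreover,

$$Q=\rho(\rho+1)\big[(2\rho+1)+1-2(\rho+1)-2(\rho+1)+2(\rho+1)\big]=0.$$

Now let $(z,\eta)$ be any solution of (9), and write $\xi'=(\xi_1,\xi_2)$.

If $\eta_0=0$, then $\zeta=0$ and $\omega=0$, so $Q=\eta_1^2+\eta_2^2+2\|\xi'\|^2\ge0$. In case of equality, $z$ is a multiple of the first unit vector. That vector is the limit of $z(y)/\rho^2$ as $\rho\to\infty$.

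If $\eta_0\ne0$, put $y=-(\eta_1,\eta_2)/\eta_0$ and $\rho=\|y\|^2$. Then (9) gives

$$\xi_0=\langle\xi',y\rangle,\qquad\eta_1^2+\eta_2^2=\rho(\|\zeta\|^2+\omega^2).$$

For $\rho=0$ we obtain $\xi_0=0$ and $Q=\|\zeta-\xi\|^2+\|\xi'\|^2\ge0$. Equality makes $z$ a multiple of $z(0)$. For $\rho>0$, completing squares gives

$$Q=(\rho+1)\Big\|\zeta-\frac{\xi}{\rho+1}\Big\|^2+\rho\Big(\omega-\frac{\xi_0}{\rho}\Big)^2+\Big(\frac1{\rho+1}+\frac1\rho\Big)\big(\rho\|\xi'\|^2-\xi_0^2\big).$$

The last term is nonnegative by the Cauchy–Schwarz inequality. If $Q=0$, then $\xi'=c(\rho+1)y$ for some $c\in\mathbb R$, and the two squares force $z=c\,z(y)$. $\square$

**Lemma 5.3.** *No convex cone $C$ with $\mathcal Z\subset C\subset\operatorname{cl}\mathcal Z$ is a shadow.*

*Proof.* We magnify the surface near $y=(1,0)$. For $0<\varepsilon\le1$ put

$$s=\frac{\rho-1}{\varepsilon^2},\qquad t=\frac{y_2}{\varepsilon},\qquad\chi=\frac{\rho+1-2y_1}{\varepsilon^2}.$$

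The components of $z(y)$ span the same space as $1,y_1,y_2,\rho,\rho y_1,\rho y_2,\rho^2$. Hence there is a matrix $G_\varepsilon$ with

$$G_\varepsilon z(y)=(1,s,s^2,t,st,\chi,s\chi).$$

Define

$$\mu(s,t):=(1,s,s^2,t,st,t^2,st^2),\qquad \mathcal M:=\operatorname{cl}\operatorname{cone}\{\mu(s,t)\mu(s,t)^T\mid s,t\in\mathbb R\}.$$

We claim that $G_\varepsilon CG_\varepsilon^T\to\mathcal M$ as $\varepsilon\to0$. The argument uses the identity

$$\chi-t^2=\frac{(y_1-1)^2}{\varepsilon^2}=\frac{\varepsilon^2}{4}(s-\chi)^2.\tag{10}$$

Given $(s,t)$ and small $\varepsilon$, choose $y=\big(\sqrt{1+\varepsilon^2(s-t^2)},\,\varepsilon t\big)$. By (10), $\chi\to t^2$, and so $G_\varepsilon z(y)\to\mu(s,t)$. The lower limit therefore contains $\mathcal M$.

Conversely, let $y$ be arbitrary and put $g=G_\varepsilon z(y)$. Choose $t'=\pm\sqrt\chi$ with $tt'\ge0$. Then $|t-t'|^2\le\chi-t^2$, and (10) yields

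$$\|g-\mu(s,t')\|=|t-t'|\sqrt{1+s^2}\le\frac\varepsilon2\,\|(s-\chi,\ s^2-s\chi)\|\le\varepsilon\|g\|.$$

Thus $\operatorname{dist}(gg^T,\mathcal M)\le3\varepsilon\|g\|^2$. Taking sums and limits, we obtain

$$\operatorname{dist}(X,\mathcal M)\le3\varepsilon\operatorname{tr}X\qquad(X\in G_\varepsilon CG_\varepsilon^T).$$

The upper limit is therefore contained in $\mathcal M$, and the claim follows.

If $C$ were a shadow, then $\mathcal M$ would be one by Lemma 2.1. The entries of $\mu\mu^T$ are the monomials $s^it^j$ with exponents in

$$\mathcal E=\{(i,j)\mid i\le2,\ j\le4\}\cup\{(3,0),(3,1),(3,2),(4,0)\}.$$

So $\mathcal M$ is linearly isomorphic to $\mathcal M_{\mathcal E}$. The set $\mathcal E$ is downward closed and contains the exponents of (4). This contradicts Theorem 2.2. $\square$

It remains to obtain the equations (9) from general matrices $A$ and $B$.

**Proposition 5.1.** *Let $n\ge7$. If $A$ has at least five positive eigenvalues and $B$ has at least one, then $C(A,B)$ is not a shadow.*

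*Proof.* Choose $b_0$ with $b_0^TBb_0=1$. The hyperplane $b_0^\perp$ contains a four-dimensional subspace $Z$ on which $A$ is positive definite. Choose a basis $c_0,\dots,c_3$ of $Z$ with $c_i^TAc_j=\delta_{ij}$. Since $n\ge7$, we can extend $b_0$ to independent vectors $b_0,b_1,b_2\in Z^\perp$. Let $a_0,a_1,a_2$ be the basis of their span with $a_i^Tb_j=\delta_{ij}$.

For $\varepsilon>0$ define injective linear maps

$$U_\varepsilon z:=\varepsilon^2\xi_0a_0+\varepsilon(\xi_1a_1+\xi_2a_2)+\sum_{i=0}^2\zeta_ic_i+\omega c_3,$$

$$V_\varepsilon\eta:=\eta_0b_0+\varepsilon(\eta_1b_1+\eta_2b_2).$$

Then $\langle U_\varepsilon z,V_\varepsilon\eta\rangle=\varepsilon^2\langle\xi,\eta\rangle$. As $\varepsilon\to0$, the quadratic forms

$$A_\varepsilon(z):=(U_\varepsilon z)^TAU_\varepsilon z,\qquad B_\varepsilon(\eta):=(V_\varepsilon\eta)^TBV_\varepsilon\eta$$

converge coefficientwise to $\|\zeta\|^2+\omega^2$ and $\eta_0^2$, respectively.

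Suppose that $C(A,B)$ is a shadow. The cones

$$C_\varepsilon:=\{(X,Y)\in\mathbb S^7_+\times\mathbb S^3_+\mid(U_\varepsilon XU_\varepsilon^T,V_\varepsilon YV_\varepsilon^T)\in C(A,B)\}$$

are isomorphic to linear sections of $C(A,B)$, so they are shadows of bounded size. The range of a sum of positive semidefinite matrices contains the range of each summand. By Lemma 5.1, $C_\varepsilon$ is therefore generated by the pairs $(zz^T,\eta\eta^T)$ with

$$\langle\xi,\eta\rangle=0,\qquad A_\varepsilon(z)=B_\varepsilon(\eta).\tag{11}$$

By Lemma 2.1, these cones converge to a shadow $C_0$ along some sequence $\varepsilon\to0$. The limit has two properties.

First, every element of $C_0$ is a finite sum of pairs $(zz^T,\eta\eta^T)$ satisfying (9). Indeed, by Carathéodory's theorem, each element of $C_\varepsilon$ is a sum of at most 34 generators. Along a convergent sequence the traces are bounded, so the generating vectors are bounded. We can pass to the limit in (11) along a subsequence.

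Second, $C_0$ contains $(z(y)z(y)^T,\eta(y)\eta(y)^T)$ for every $y$. Indeed, $A_\varepsilon(z(y))$ and $B_\varepsilon(\eta(y))$ have the same positive limit. Hence (11) holds after multiplying $\eta(y)$ by a factor that tends to one.

Intersect $C_0$ with the hyperplane $Q=0$ and project onto the first component. The result is a convex cone and a shadow. By the two properties and Lemma 5.2, it lies between $\mathcal Z$ and $\operatorname{cl}\mathcal Z$. This contradicts Lemma 5.3. $\square$

## 6 Consequences for Stationarity Conditions

### 6.1 The general case of defect one

Strong regularity supplies the sign information needed in Proposition 5.1, so only a rank condition remains.

**Theorem 6.1.** *Assume (H) with $\Gamma=\mathbb S^n_+$, $n\ge9$, and defect one. If the matrices $A$ and $B$ in (8) both have rank at least nine, then $\widehat N$ is not a shadow and no exact finite multiplier rule exists.*

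*For each operator $M$ allowed by (H), the rank condition holds for all $B$ outside a proper algebraic subset of $\mathbb S^n$.*

*Proof.* Replacing $B$ by $-B$ if necessary, we may assume that $A$ has at least five positive eigenvalues. If $B$ has a positive eigenvalue, the first assertion follows from Proposition 5.1, (7) and Proposition 3.1.

Otherwise $B\preceq0$, and $-B$ has at least nine positive eigenvalues. Suppose that $A\succeq0$. For any $b\in\mathbb S^n$, the matrices $X=\Sigma(b)$ and $Y=MX-b$ are positive semidefinite. Hence

$$\langle B,b\rangle=\langle A,X\rangle-\langle B,Y\rangle\ge0.$$

Since $b$ is arbitrary, this gives $B=0$, a contradiction. Thus $-A$ has a positive eigenvalue. Proposition 5.1 now applies to $C(-B,-A)$, which is isomorphic to $C(A,B)$.

For the last assertion, observe that $\Sigma(MX)=X$ for all $X\succ0$. Therefore $M$ is invertible, and $B\mapsto\det(B)\det(M^TB)$ is a nonzero polynomial. Off its zero set, both ranks equal $n$. $\square$

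**Remark 6.1.** Some condition on $A$ and $B$ is necessary. Let $M$ be the identity, $D$ injective, and $A=B=e_1e_1^T$. Changing the sign of $v$ if necessary, the generators in Lemma 5.1 satisfy $u_1=v_1$ and the single quadratic equation $u^Tv=0$. By the rotation argument in that lemma, the matrices $\binom uv\binom uv^T$ generate a linear section of $\mathbb S^{2n}_+$. Its projection $C(A,B)$ is a shadow, so an exact rule exists for every $n$.

For an EPEC, we allow a rule to couple the gradients $\nabla_{x_i,w}f_i$ of all leaders.

**Corollary 6.1.** *Consider (1) with $\Gamma=\mathbb S^n_+$ at a feasible point $(\bar x,0)$. Suppose that the equation faced by one leader satisfies the hypotheses of Theorem 6.1, including the rank condition. Let a finite multiplier rule be satisfied for all continuously differentiable objectives for which $(\bar x,0)$ solves (1). Then it is also satisfied for some objectives for which a leader has a descent direction in the contingent cone to that leader's feasible set.*

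*Proof.* Let $\widehat N_i$ be the regular normal cone of leader $i$. By [18, Thm. 6.11], each element of $-\widehat N_i$ is the gradient of a smooth function of $(x_i,w)$ that attains its global minimum over this leader's feasible set at $(\bar x_i,0)$. The accepted set therefore contains $\prod_i(-\widehat N_i)$.

If the two sets were equal, projecting onto one factor would give an exact rule for each leader, contrary to Theorem 6.1. So some accepted tuple has a component outside $-\widehat N_i$. $\square$

### 6.2 Other defects in a special case

We now consider the equations

$$0\in w-x+N_{\mathbb S^n_+}(w),\qquad x\in\mathcal X,\tag{12}$$

at the origin, where the parameter space $\mathcal X$ is a subspace of $\mathbb S^n$. Here $S(x)$ is the nearest positive semidefinite matrix to $x$, and (H) holds. By Section 4, an exact rule exists if and only if

$$C_{\mathcal X}:=\operatorname{conv}\{(X,Y)\in\Omega\mid X-Y\in\mathcal X\}$$

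is a shadow.

For a subspace $W\subset\mathbb R^n$, let $\mathbb S(W)$ be the space of symmetric matrices with range in $W$. Since all generators are pairs of positive semidefinite matrices,

$$C_{\mathcal X}\cap\big(\mathbb S(W)\times\mathbb S(W)\big)=C_{\mathcal X\cap\mathbb S(W)}.\tag{13}$$

This identity extends the generic statement to every fixed positive defect. The use of Tverberg's theorem below follows Knill, Laflamme and Viola [13].

**Corollary 6.2.** *Let $\mathcal X$ have codimension $r\ge1$. If $\mathcal X^\perp$ contains a matrix of rank greater than $12r^2$, then (12) has no exact rule. In particular, this holds for generic $\mathcal X$ when $n>12r^2$.*

*Proof.* Choose a basis $A_1,\dots,A_r$ of $\mathcal X^\perp$ such that $A_1$ is positive definite on a subspace of dimension $6r^2+1$. In this subspace, successively choose $u_1,\dots,u_{6r+1}$ with $u_j^TA_1u_j=1$ and $u_j^TA_iu_k=0$ for all $i$ and all $j\ne k$. Each step imposes at most $6r^2$ linear equations, so the choice is possible.

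By Tverberg's theorem [23], the $6r+1$ points $(u_j^TA_iu_j)_{i=2}^r\in\mathbb R^{r-1}$ can be split into seven classes whose convex hulls share a point $(\alpha_2,\dots,\alpha_r)$. For each class, take convex weights $\lambda_j$ representing this point and form $\sum_j\sqrt{\lambda_j}\,u_j$. The resulting seven vectors span a subspace $W$ on which $A_1$ is positive definite and $A_i=\alpha_iA_1$ as quadratic forms.

In an orthonormal basis of $W$, the cone (13) is $C(A_1|_W,A_1|_W)$. By Proposition 5.1 it is not a shadow, so neither is $C_{\mathcal X}$. $\square$

Together with Theorem 3.1, this setting determines which ranks guarantee an exact rule.

**Corollary 6.3.** *Let $n\ge99$, $N=n(n+1)/2$ and $0\le p\le N$. Every equation satisfying (H) with $\Gamma=\mathbb S^n_+$ and $\operatorname{rank}D=p$ has an exact rule if and only if $p\le2$ or $p=N$.*

*Proof.* Sufficiency follows from Proposition 3.2. For necessity we use (12), where $\operatorname{rank}D=\dim\mathcal X$, and regard $\mathbb S^k$ as the leading block of $\mathbb S^n$.

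For $27\le p\le N-1$, choose $\mathcal X$ of dimension $p$ whose intersection with $\mathbb S^7$ is the 27-dimensional space of traceless matrices. Then (13) and Proposition 5.1, with $A=B=I$, exclude an exact rule.

For $3\le p\le26$, apply Theorem 3.1 to $K=\mathbb S^2_+$. Projection onto the semidefinite cone acts blockwise on block diagonal matrices. We thus obtain a three-dimensional space $\mathcal X_0\subset\mathbb S^{98}$ for which (12) has no exact rule. Since $n\ge99$, there is a space $\mathcal X$ of dimension $p$ with $\mathcal X\cap\mathbb S^{98}=\mathcal X_0$. Now use (13) again. $\square$

### 6.3 Illustration with Two Leaders

Let two leaders choose traceless matrices $x_1,x_2\in\mathbb S^n$, and let the follower choose the nearest positive semidefinite matrix $w$ to $x_1+x_2$. At the origin, each leader faces (12) with $A=B=I$.

Let $(G,H)$ be a leader's gradient with respect to $(x_i,w)$, where $\operatorname{tr}G=0$. By Lemma 5.1, B-stationarity means that

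$$u^T(G+H)u\ge v^TGv\qquad\text{for all orthonormal }u,v\in\mathbb R^n.\tag{14}$$

Formula (3) instead asks for a number $\lambda$ with $G\preceq\lambda I\preceq G+H$. This is (14) imposed on all pairs of unit vectors, orthogonal or not.

**Proposition 6.1.** *For $n\ge7$, no finite multiplier rule is equivalent to (14), and the set*

$$\operatorname{conv}\{(uu^T,vv^T)\mid u,v\in\mathbb R^n\text{ orthonormal}\}\tag{15}$$

*is not a shadow.*

*Proof.* By Proposition 5.1, $C(I,I)$ is not a shadow, and (7) gives the first assertion. By Lemma 5.1, the closed cone $C(I,I)$ is generated by (15), so it is the polar of the polar cone of (15). Hence (15) is not a shadow either. $\square$

For $n=3$ the set (15) is a shadow, since it is a projection of the spectrahedron identified in [25]. We do not know the answer for $n=4,5,6$.

In this example the follower solves a strongly convex problem, the solution map is nonexpansive, and each leader lacks only the direction $I$. If that direction is added, the one-multiplier formula (3) is exact. Without it, and for $n\ge7$, no finite multiplier rule is exact.
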